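\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\Rpc}{\mathcal{R}_{\mathrm{pc}}}
\newcommand{\Rsb}{\mathcal{R}_{\mathrm{sb}}}
\newcommand{\dual}{\widehat{\Gamma}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mL}[1]{[1{:}#1]}

\title{Shared Parity Checks for Groupcasting over the $K$-Receiver Broadcast Channel: The Largest Sum-Rate Gain over Superposition Coding and Binning Is $K^{1/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
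The inner bound of Romero and Varanasi for the $K$-receiver discrete memoryless broadcast channel with general message sets is enlarged by letting codebooks share parity checks over a finite abelian group. The largest factor by which this raises the sum rate is shown to be $K^{1/2+o(1)}$. For every $K\ge4$ and every $r$, there is a channel with disjoint multicast groups on which the sum rate of the enlarged single-letter bound is more than $\lfloor\sqrt K\rfloor/4$ times that of the $r$-letter superposition and binning bound. Conversely, the factor is $O(\sqrt K\log^{3/2}K)$ for every channel and message set, and at most $1+\ln K$ when all messages are private. The enlarged bound also gives the capacity region, for every $K$ and every message set, of the channel whose $K$ input symbols sum to zero and are erased with arbitrary receiver-dependent probabilities. Single-letter superposition coding and binning fall short on a three-receiver channel of this kind with four input letters.
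\end{abstract}

\section{Introduction}
A signal sent to one group of wireless receivers is also heard by the others. When the group is small, the transmitter can shape the interference that its members see. When it is large, every receiver can afford to decode the few messages that are sent. For groups of intermediate size, both remedies are costly.

The broadcast channel (BC) with \emph{general message sets} covers this whole range. Each of its independent messages is groupcast to a prescribed subset of the $K$ receivers, and these subsets may overlap in any way.

Most inner bounds for the BC descend from the superposition coding of Cover \cite{cover} and the binning of Marton \cite{marton}. Extensions to more receivers were given by Nair and El Gamal \cite{neg}, Rini and Goldsmith \cite{rg}, Salman and Varanasi \cite{sv}, and Tang, Xie and Wu \cite{txw}. Romero and Varanasi \cite[Theorems 1 and 3]{rv} combined the two techniques with rate-splitting for every $K$ and every message set. Bounds of this type are known not to be tight in general. Building on K\"orner and Marton \cite{km}, Padakandla and Pradhan \cite{pp} improved them strictly with coset codes for three receivers with private messages; see also \cite{gp}. That work is the closest to ours. Two-letter extensions give strict improvements for degraded message sets \cite{ny} and, as Huang, Liu and Liu \cite{hll} recently showed, for Marton's two-receiver region. Salek and Smith \cite{ss} then characterized the two-receiver capacity region by stationary auxiliary variables of unbounded cardinality. Explicit capacity regions for complete message sets remain scarce. They include those of three-receiver combination networks \cite{gt} and of symmetric combination networks with symmetric rates \cite{tian,slc}.

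Here, we determine how large the benefit of coset-type structure can become under groupcasting. We first enlarge the bound of \cite{rv}, for every $K$ and every message set, by allowing different codebooks to obey common parity checks. We then exhibit channels with $K=m^2$ receivers, in $m$ groups of $m$, on which the sum rate rises by a factor greater than $\sqrt K/4$. The comparison is with all choices of auxiliary variables in \cite{rv}. It persists against any prescribed number of letters, provided the channel alphabets are large enough.

The exponent $1/2$ is the correct one for this bound: the factor is always $O(\sqrt K\log^{3/2}K)$. For private messages, the setting of \cite{pp}, it is at most $1+\ln K$. A polynomial gain therefore requires groupcasting.

Next, the enlarged bound is tight for a class of noisy channels, whatever the message set. The transmitter chooses $K$ symbols of a finite abelian group that sum to zero, and each receiver observes its own symbol through an erasure channel of its own quality. We give the capacity region as a linear program with $2K$ auxiliary variables.

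Several tools are borrowed. We derive channel codes from hashed sources, as in \cite{yag}. Decoding constraints indexed by subgroups or subspaces appear in \cite{kp,lim}. The signaling pattern in our $m^2$-receiver example is the blind interference alignment of Gou, Wang and Jafar \cite{gwj}. Its rate is familiar from compound multi-antenna channels \cite{gjw,ma}, and the matching capacity converse follows \cite{wsk}. The main new work in that example is to design the noise so that no choice of superposition layers and bins can imitate the alignment.

\section{Preliminaries}
\subsection{The Discrete Memoryless Broadcast Channel}
A discrete memoryless (DM) BC is a transition law $W(y_1,\dots,y_K|x)$ on finite alphabets, used without feedback. We write $W^{r}$ for $r$ uses regarded as one. The message set $\sE$ is a family of non-empty subsets of $\mL{K}=\{1,\dots,K\}$. Message $M_S$, of rate $R_S$, is wanted by every receiver in $S$. The capacity region is the closure of the set of rates achievable with vanishing average error probability. The total demand of receiver $j$ is
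\[ d_j=\sum\nolimits_{S\in\sE:\,j\in S}R_S. \]
For a region $\mathcal R$, let $\sigma(\mathcal R)$ be the supremum of $\sum_SR_S$ over $\mathcal R$. We abbreviate $R_{\{1,3\}}$ to $R_{13}$, and so on.

\subsection{Notation}
Logarithms are to base two unless another base is named, and $h_K=1+\frac12+\dots+\frac1K$. A subset of an ordered set is an \emph{up-set} (resp., \emph{down-set}) if it contains everything above (resp., below) each of its members.

For a finite abelian group $\Gamma$, let $\dual$ be its group of characters, written additively. If $U$ takes values in $\Gamma$ and $A$ is a subgroup of $\dual$, put $U_A=(\chi(U):\chi\in A)$. When $\Gamma$ is a vector space over a prime field, $A$ is simply a space of linear forms. If $U$ is uniform, then $H(U_A|U_B)=\log|A/(A\cap B)|$.

A function $f$ of subgroups is \emph{submodular} if $f(A+B)+f(A\cap B)\le f(A)+f(B)$, and \emph{supermodular} if $-f$ is submodular. The function $H(U_A|Y)$ is submodular, because $U_{A+B}$ is equivalent to $(U_A,U_B)$ and $U_{A\cap B}$ is a function of each of them.

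\section{Parity-Check-Based Inner Bound}
We describe a code by the rate $p(A)$ of those of its checks that involve only $U_A$.

\begin{definition}
A \emph{check profile} is a function $p$ on the subgroups of $\dual$ that is a finite non-negative combination of functions of the forms
\[ A\mapsto\one[V\subseteq A]\qquad\text{and}\qquad A\mapsto\log|L\cap A^k|. \]
Here $V$ is a non-zero subgroup of $\dual$, $k\ge1$, and $L$ is a subgroup of $\dual^k$.
\end{definition}

The first form represents ordinary random binning of $U_V$. The second represents checks shared among several components of $U$. Both vanish at $A=0$ and are non-decreasing and supermodular. For the second form, supermodularity follows from $|C+C'|\,|C\cap C'|=|C|\,|C'|$ with $C=L\cap A^k$ and $C'=L\cap B^k$.

\begin{theorem}\label{thm:inner}
Consider any $K$-receiver DM BC and message set $\sE$. Let $(Q,U,X)$ be finite random variables, with $U$ in a finite abelian group $\Gamma$ and $X$ the channel input. Let $p$ be a check profile, let $A_1,\dots,A_K$ be subgroups of $\dual$, and put
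\[ A_S=\bigcap\nolimits_{j\in S}A_j,\qquad \psi(A)=H(U_A|Q)-p(A). \]
The non-negative rates $(R_S:S\in\sE)$ are in the capacity region if
\begin{align}
\sum\nolimits_{S:\,A_S\subseteq A}R_S&\le\psi(A)&&\text{for all subgroups }A\subseteq\dual,\label{cover}\\
\psi(A_j)-\psi(B)&\le I(U_{A_j};Y_j|U_B,Q)&&\text{for all $j$ and all subgroups }B\subseteq A_j.\label{pack}
\end{align}
\end{theorem}

Let $\Rpc(W)$ be the closure of the set of these rates, over all choices. The proof rests on the following formula.

\begin{lemma}[Hashing Lemma]\label{lem:hash}
For each check profile $p$ there are random maps $\Phi_n$ on $\Gamma^n$, each with finitely many realizations, that have the following property. If $(U^n,Y^n)$ are i.i.d.\ copies of any finite pair $(U,Y)$, independent of $\Phi_n$, then for every subgroup $A$,
\[ \lim_{n\to\infty}\frac1nH\big(U_A^n\,\big|\,Y^n,\Phi_n,\Phi_n(U^n)\big)=\min_{B\supseteq A}\varphi(B)-\min_B\varphi(B), \]
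where $\varphi(B)=H(U_B|Y)-p(B)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:hash}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
Delete the messages of rate zero, and fix $\eta>0$ smaller than the remaining rates. Take $n$ i.i.d.\ copies of $(Q,U,X)$, and put $T=(Q^n,\Phi_n,\Phi_n(U^n))$ and $V_S=U^n_{A_S}$.

By \eqref{cover}, $\min_A\psi(A)=\psi(0)=0$. Lemma \ref{lem:hash} with $Y=Q$, followed by \eqref{cover}, gives
\[ H(V_{\sD}|T)\ge n\sum\nolimits_{S\in\sD}R_S-o(n)\qquad\text{for all }\sD\subseteq\sE. \]
Now take $Y=(Q,Y_j)$. Condition \eqref{pack} says that $\varphi(A_j)\le\varphi(B\cap A_j)$ for every $B$. Submodularity then gives $\varphi(B+A_j)\le\varphi(B)$, so some minimizer of $\varphi$ contains $A_j$. Hence $H(V_S|T,Y_j^n)=o(n)$ for $j\in S$.

We apply Marton coding to $\ell$ uses of $W^n$, with a time-sharing sequence $T^\ell$ known to all. For each $S$, generate $2^{\ell n(R_S-\eta)}$ bins of $2^{\ell r_S}$ words, independently from the law of $V_S$ given $T$, where $r_S=H(V_S|T)-n(R_S-\eta/2)$. For large $n$,
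\begin{align*}
\sum\nolimits_{S\in\sD}r_S&>\sum\nolimits_{S\in\sD}H(V_S|T)-H(V_{\sD}|T)&&(\emptyset\ne\sD\subseteq\sE),\\
n(R_S-\eta)+r_S&<I(V_S;Y_j^n|T)&&(j\in S\in\sE).
\end{align*}
The first line is the hypothesis of the multivariate covering lemma \cite[Lemma 8.2]{egk}. Its conclusion is that the selected bins contain a jointly typical tuple with probability tending to one as $\ell\to\infty$. The encoder picks such a tuple, looking only at those bins, and draws the input from the law of $X^n$ given $(T,V_{\sE})$.

Each selected word is then typical with $T^\ell$ and each output, with high probability. Words in other bins are independent of the outputs given $T^\ell$. By the second line and the union bound, each receiver in $S$ identifies the correct bin. Finally, let $\eta\to0$.
\end{proof}

Many of the constraints are redundant. Condition \eqref{pack} is equivalent to
\begin{equation}\label{pack2}
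H(U_{A_j}|U_B,Y_j,Q)\le p(A_j)-p(B).
\end{equation}
It therefore holds at $B$ if it holds at a subgroup of $B$ with the same value of $p$. Likewise, \eqref{cover} holds at $A$ if it holds at a subgroup of $A$ that has the same value of $p$ and contains the same $A_S$. We call this the \emph{reduction rule}.

\subsection{Specialization to superposition coding and binning}
We compare $\Rpc$ with a generous version of the bound of \cite{rv}. It allows any number of layers, and it credits the decoders with the dependence that binning creates among codewords.

\begin{definition}\label{def:sb}
A \emph{layered scheme} consists of a finite ordered set of layers $a$, finite random variables $U_a$ jointly distributed with $X$, real numbers $F_a$, and up-sets $\sW_1,\dots,\sW_K$. Put $\sW_S=\bigcap_{j\in S}\sW_j$, $U_{\sG}=(U_a:a\in\sG)$ and $\Psi(\sG)=H(U_{\sG})-\sum_{a\in\sG}F_a$. The scheme \emph{supports} the non-negative rates $R$ if
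\begin{align}
\sum\nolimits_{S:\,\sW_S\subseteq\sG}R_S&\le\Psi(\sG)&&\text{for all up-sets }\sG,\label{sbcover}\\
\Psi(\sW_j)-\Psi(\sG)&\le I(U_{\sW_j};Y_j|U_{\sG})&&\text{for all $j$ and all up-sets }\sG\subseteq\sW_j.\label{sbpack}
\end{align}
The closure of the set of supported rates is $\Rsb(W)$.
\end{definition}

Coded time-sharing is included. To condition every term on a variable $Q$, add $Q$ as a top layer, with $F=H(Q)$, to every $\sW_j$. It follows that the supported rates form a convex set. Indeed, take the disjoint union of several schemes, let $Q$ select one, set the variables of the others to constants, and weight the numbers $F_a$ by the selection probabilities.

Non-unique decoding is included as well. Suppose that \eqref{sbcover} holds with up-sets $\sD_S\subseteq\sW_S$ in place of $\sW_S$, and that \eqref{sbpack} is imposed only when $\sG$ fails to contain $\bigcup_{S\ni j}\sD_S$. Among the up-sets inside $\sW_j$, the function $\Psi(\sG)-I(U_{\sG};Y_j)$ then has a minimizer containing that union. Replacing each $\sW_j$ by this minimizer restores Definition \ref{def:sb}.

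\begin{proposition}\label{prop:contain}
For every DM BC and message set, the regions of \cite[Theorems 1 and 3]{rv} are contained in $\Rsb$, and $\Rsb\subseteq\Rpc$.
\end{proposition}
\begin{proof}
In \cite{rv} the layers are subsets of $\mL K$, ordered so that $S\le S'$ implies $S\subseteq S'$, and $\sW_j$ consists of the layers containing $j$. Each $R_S$ is split among the layers in $\sW_S$, and $\hat R_a$ is the total assigned to layer $a$. Put $e_a=H(U_a|(U_b:b>a))$. Their Theorem 3 asks for codebook rates $\tilde R_a$ with
\[ \sum_{a\in\sG}(\tilde R_a-\hat R_a)\ge\sum_{a\in\sG}e_a-H(U_{\sG}),\qquad
\sum_{a\in\mathsf B}\tilde R_a\le I(U_{\mathsf B};Y_j|U_{\sW_j\setminus\mathsf B}) \]
for all up-sets $\sG$ and all down-sets $\mathsf B$ of $\sW_j$. Set $F_a=e_a-\tilde R_a$. The first condition gives \eqref{sbcover}. The second gives \eqref{sbpack}, because $H(U_{\mathsf B}|U_{\sW_j\setminus\mathsf B})\le\sum_{a\in\mathsf B}e_a$. Their Theorem 1 is the case $\tilde R=\hat R$, conditioned on $Q$.

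Now take any layered scheme. Adjoining an independent uniform variable to $U_a$, and adding its entropy to $F_a$, changes no constraint. We may therefore assume $F_a\ge0$. Embed each alphabet in a non-trivial cyclic group, and let $\Gamma$ be the product of these groups. Let $V_{\sG}$ consist of the characters that depend only on the coordinates in $\sG$. Choose
\[ A_j=V_{\sW_j},\qquad p(A)=\sum\nolimits_aF_a\,\one[V_{\{b:\,b\ge a\}}\subseteq A]. \]
If $\sG$ is the largest up-set with $V_{\sG}\subseteq A$, then $p(A)=p(V_{\sG})=\sum_{a\in\sG}F_a$. By the reduction rule, \eqref{cover} and \eqref{pack} follow from \eqref{sbcover} and \eqref{sbpack}.
\end{proof}

The limitation of a layered scheme is that its check rates are additive over layers. This gives the identity
\begin{equation}\label{modular}
\Psi(\sG)+\Psi(\sG')-\Psi(\sG\cup\sG')-\Psi(\sG\cap\sG')=I(U_{\sG};U_{\sG'}|U_{\sG\cap\sG'}).
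\end{equation}
We will use it together with $\Psi\ge0$, which follows from \eqref{sbcover}.

\section{Examples of Rate Regions}
\subsection{Two-receiver BC}
For $K=2$ we have $\Rpc=\Rsb$. To see this, condition on $Q$ and place the layer $U_{A_1\cap A_2}$ above the layers $U_{A_1}$ and $U_{A_2}$. Give the first layer $F=p(A_1\cap A_2)$, and give the others $F=p(A_j)-p(A_1\cap A_2)$. These three numbers sum to at most $p(A_1+A_2)$, so Definition \ref{def:sb} is satisfied.

\subsection{Erasure parity-check BCs}
Let $\Gamma_0$ be a non-trivial finite abelian group, and take logarithms to base $|\Gamma_0|$. The input is a vector $(X_1,\dots,X_K)\in\Gamma_0^K$ with $X_1+\dots+X_K=0$. Receiver $j$ observes $X_j$ with probability $c_j$ and an erasure otherwise, the erasures being independent of the input. We set $R_j=0$ if $\{j\}\notin\sE$.

\begin{theorem}\label{thm:parity}
For every $K\ge2$, every message set and all $c_1,\dots,c_K\in[0,1]$, the capacity region of the erasure parity-check BC equals $\Rpc$. It consists of the non-negative rates for which there exist $\alpha_j,\tau_j\ge0$ with
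\begin{equation}\label{lp}
d_j+\alpha_j+\tau_jc_j\le c_j,\qquad R_j\le\sum\nolimits_{i\ne j}(\alpha_i+\tau_ic_j)\qquad\text{for all }j\in\mL K.
\end{equation}
\end{theorem}

Receiver $i$ helps the private messages of the others in two ways. It gives up a fraction $\tau_i$ of the time, and it decodes interference of rate $\alpha_i$. Shared checks allow the same $\alpha_i$ to serve all the other receivers at once.

\begin{proof}
Appendix \ref{app:parity} shows that the rates in \eqref{lp} belong to $\Rpc$. For the converse, take a code of length $n$. Let $\Omega_c$ contain each time index independently with probability $c$, let $M^{(i)}$ denote the messages wanted by receiver $i$, and put
\[ f_i(c)=\tfrac1nH(X_{i,\Omega_c}|M^{(i)},\Omega_c). \]
If each index has its own inclusion probability, this entropy is multilinear in those probabilities. Its first partial derivatives lie in $[0,1]$, and its mixed second partial derivatives are non-positive by submodularity. Thus $f_i$ is concave, with $f_i(0)=0$ and $0\le f_i'\le1$. Its tangent at $c_i$ is $\alpha_i+\tau_ic$ for some $\alpha_i,\tau_i\in[0,1]$.

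Fano's inequality gives $d_i\le c_i-f_i(c_i)+o(1)$. If $\{j\}\in\sE$, let $M'$ consist of all messages other than $M_j$. It includes $M^{(i)}$ for each $i\ne j$. Fano's inequality and the parity check give
\[ R_j-o(1)\le\tfrac1nH(X_{j,\Omega_{c_j}}|M',\Omega_{c_j})\le\sum_{i\ne j}f_i(c_j)\le\sum_{i\ne j}(\alpha_i+\tau_ic_j). \]
Passing to a subsequence along which $(\alpha,\tau)$ converges proves \eqref{lp}.
\end{proof}

\subsection{A three-receiver BC}
Take $\Gamma_0=\mathbb F_2$, $K=3$, $c_1=c_3=1$ and $c_2=c\in(0,1)$. Thus $Y_1=X_1$, $Y_3=X_1+X_2$, and $Y_2$ is an erased copy of $X_2$. Let $\sE=\{1,2,13\}$. With $\alpha_3=c$ and all other auxiliary variables zero, \eqref{lp} admits $(R_1,R_2,R_{13})=(c,c,1-c)$.

\begin{proposition}\label{prop:three}
For this channel and message set there is a constant $\kappa$, depending only on $c$, such that every point of $\Rsb$ satisfies
\[ R_{13}\le\kappa\big[(1-R_1-R_{13})+(1-R_2/c)\big]. \]
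In particular, $(c,c,1-c)\in\Rpc\setminus\Rsb$.
\end{proposition}
\begin{proof}See Appendix \ref{app:three}.\end{proof}

\section{The Gain over Superposition Coding and Binning}
We now turn to the size of the improvement. The first step is a bound on the sum rate of any layered scheme when all groups are large.

\begin{lemma}[Layer Counting Lemma]\label{lem:count}
Suppose that a layered scheme supports $R$, and that $|S|\ge m$ for all $S\in\sE$. Let $\sG_k$ be the set of layers that belong to at least $k$ of $\sW_1,\dots,\sW_K$. Then
\[ \sum_{S\in\sE}R_S\le\sum_{k=m}^\infty\frac{b_k}{k(k+1)},\qquad b_k=\sum_{j=1}^KI(U_{\sW_j};Y_j|U_{\sW_j\cap\sG_{k+1}}). \]
\end{lemma}
\begin{proof}
By \eqref{sbpack} and \eqref{modular},
\[ b_k\ge\sum\nolimits_j\big[\Psi(\sW_j\cup\sG_{k+1})-\Psi(\sG_{k+1})\big]. \]
We uncross the $K$ sets $\sW_j\cup\sG_{k+1}$, a device used for cut-set bounds in \cite{slc}. Replacing two incomparable sets by their union and intersection does not increase the sum of $\Psi$, and it preserves the multiplicity of every layer. It increases the sum of the squared sizes, so the process ends. The final chain must consist of the sets $\sG_i\cup\sG_{k+1}$, $i\in\mL K$. Hence
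\[ b_k\ge\sum\nolimits_{i\le k}\Psi(\sG_i)-k\Psi(\sG_{k+1})=k(k+1)(\mu_k-\mu_{k+1}), \]
where $\mu_k=\frac1k\sum_{i\le k}\Psi(\sG_i)$. Since $\sG_i$ is empty for $i>K$, we have $\mu_k\to0$. For $i\le m$, the set $\sG_i$ contains every $\sW_S$, so $\sum_SR_S\le\mu_m$. Summing over $k\ge m$ finishes the proof.
\end{proof}

For integers $m,N\ge2$, define a channel $W_{m,N}$ with $K=m^2$ receivers. The message set consists of $m$ disjoint groups of $m$ receivers. Let $q$ be the least prime with $q\ge m^3$, and take logarithms to base $q$ for this channel. Fix distinct points $\theta_{j,v}\in\Fq$ for $j\in\mL K$ and $0\le v<m$. Let $\mathcal S$ be the set of vectors in $\{0,\dots,m-1\}^m$ with at most one zero entry, so that $|\mathcal S|=(2m-1)(m-1)^{m-1}$.

The input is a pair $(s,x)$. Here $s\in\mathcal S$, and $x$ is a polynomial of degree less than $m$ with coefficients in $\Fq^D$, where $D=2^N$. Receiver $j$ in group $\gamma$ observes
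\[ Y_j=(\bH,\bH Z_j),\qquad Z_j=x(\theta_{j,s_\gamma}). \]
The matrix $\bH$ is independent of the input. It has $D$ columns, independent uniform entries, and a random number $\nu$ of rows, with
\[ \Pr(\nu=2^\ell)=2^{-\ell}\quad(\ell\in\mL N),\qquad\Pr(\nu=0)=2^{-N}. \]

\begin{theorem}\label{thm:lower}
For $W_{m,N}$ with this message set, and for every $r\ge1$,
\begin{align}
\sigma(\Rpc(W_{m,N}))&\ge\frac{m^2}{2m-1}(N-1),\label{ach}\\
\tfrac1r\,\sigma(\Rsb(W_{m,N}^r))&\le\frac{2m-1}{m}N+O_m(\log(rN)).\label{sbupper}
\end{align}
The sum capacity exceeds the right side of \eqref{ach} by at most $O_m(1)$. The implied constants depend only on $m$.
\end{theorem}
\begin{proof}
Appendix \ref{app:sb} derives \eqref{sbupper} from Lemma \ref{lem:count}. Put $C=\Ex\operatorname{rank}\bH$. By \eqref{outent} in that appendix, $N-1\le C\le\Ex\nu=N$.

For \eqref{ach}, we use the pattern of \cite{gwj}. Write $s_{-\gamma}$ for $s$ with entry $\gamma$ deleted. For each group $\gamma$ and each $s'\in\{1,\dots,m-1\}^{m-1}$, take an independent uniform polynomial $w_{\gamma,s'}$ of the same form as $x$. Let $Q=s$ be uniform on $\mathcal S$, and send
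\[ x=w_{\gamma,s_{-\gamma}}\ \text{ if }s_\gamma=0,\qquad x=\sum\nolimits_\gamma w_{\gamma,s_{-\gamma}}\ \text{ if $s$ has no zero entry.} \]
Arrange the $e=m^2(m-1)^{m-1}$ coefficient vectors as the rows of a matrix $U\in\Fq^{e\times D}$. When $Q=s$, we have $Z_j=a_{j,s}U$ for a row vector $a_{j,s}\in\Fq^e$. Let $P_j$ be the span of these vectors over $s\in\mathcal S$.

Consider receiver $j$ in group $\gamma$. If $s$ has no zero entry, the unwanted term from group $\gamma'$ is exactly the value of $Z_j$ when $s_{\gamma'}$ is changed to zero. Thus $P_j$ contains the vectors representing $w_{\gamma,s'}(\theta_{j,v})$ for every $s'$ and all $m$ values of $v$. By interpolation, it contains all $e/m$ coordinate vectors of group $\gamma$.

Each $a\in\Fq^e$ defines a $D$-tuple of linear forms $aU$. Let $L$ be the space of these tuples, and choose
\[ \beta=C/|\mathcal S|,\qquad p(A)=(D-\beta)\log|L\cap A^D|,\qquad A_j=P_j\otimes\Fq^D. \]
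By the reduction rule, only spaces $P\otimes\Fq^D$ need to be checked. On them, $\psi=\beta\dim P$. So \eqref{cover} holds when each group has rate $\beta e/m=Cm/(2m-1)$.

For $P\subseteq P_j$, at least $\dim P_j-\dim P$ of the vectors $a_{j,s}$ lie outside $P$. Each contributes $C/|\mathcal S|=\beta$ to the right side of \eqref{pack}. This proves \eqref{pack}, and hence \eqref{ach}.

Finally, take any code of length $n$, and index the messages by groups. For $j$ in group $\gamma$, Fano's inequality gives $H(Y_j^n|M_\gamma,\bH^n)\le n(C-R_\gamma)+o(n)$. The $m$ outputs of this group, together with $s^n$, determine all outputs by interpolation. Therefore
\[ \sum\nolimits_{\gamma'\ne\gamma}R_{\gamma'}\le m(C-R_\gamma)+\log|\mathcal S|. \]
Summing over $\gamma$ yields $(2m-1)\sum_\gamma R_\gamma\le m^2C+m\log|\mathcal S|$.
\end{proof}

\begin{corollary}\label{cor:gain}
For every $K\ge4$ and $r\ge1$, there are a $K$-receiver DM BC $W$ and a message set of disjoint groups such that
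\[ \sigma(\Rpc(W))>\frac{\lfloor\sqrt K\rfloor}{4}\,\max_{r'\le r}\frac1{r'}\,\sigma(\Rsb(W^{r'})). \]
\end{corollary}
\begin{proof}
Take $m=\lfloor\sqrt K\rfloor$, and add receivers with no demands as needed. As $N\to\infty$, the ratio of the right sides of \eqref{ach} and \eqref{sbupper} tends to $m^3/(2m-1)^2>m/4$.
\end{proof}

The next result shows that the exponent in Corollary \ref{cor:gain} cannot be raised.

\begin{theorem}\label{thm:upper}
For every $K$-receiver DM BC and every message set,
\[ \sigma(\Rpc)\le8h_K\sqrt{K\log_2(4K)}\;\sigma(\Rsb). \]
If all messages are private, then $\sigma(\Rpc)\le h_K\,\sigma(\Rsb)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\section{Conclusion}
Shared parity checks enlarge the general groupcasting bound of \cite{rv}, and the largest resulting gain in sum rate is $\sqrt K$ up to logarithmic factors. The enlarged bound is the capacity region of every erasure parity-check BC, for every message set.

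We have no cardinality bounds for the auxiliary variables. The enlarged bound gives nothing new for two receivers, and we have not compared it term by term with the three-receiver regions of \cite{pp,gp}. A factor of order $\log^{3/2}K$ remains between Corollary \ref{cor:gain} and Theorem \ref{thm:upper}.

\appendices

\section{Hashing Lemma Proof}\label{app:hash}
We build $\Phi_n$ from independent components. For a term $\rho\,\one[V\subseteq A]$ of $p$, use a uniformly random function of $u_V^n$ with $\lceil2^{n\rho}\rceil$ values.

For a term $\rho\log|L\cap A^k|$, use $\lceil n\rho\rceil$ independent copies of the following map. Draw integers $G_{ti}$ independently and uniformly modulo $|\Gamma|$, and form $z_i=\sum_{t=1}^nG_{ti}u_t$ for $i\in\mL k$. Output the character $(\chi_1,\dots,\chi_k)\mapsto\sum_i\chi_i(z_i)$ of $L$.

Let $p_n$ be $np$ with these rounded coefficients, and put $\Delta_n(A)=p_n(\dual)-p_n(A)$. Then $p_n/n\to p$, and two facts hold.

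First, given $\Phi_n$ and $u_A^n$, the hash has at most $2^{\Delta_n(A)}$ possible values. Indeed, a component of the first kind is known if $V\subseteq A$, and one of the second kind is a character of $L$ whose restriction to $L\cap A^k$ is known.

Second, let $A$ be the subgroup of all characters on which $u^n$ and $v^n$ agree at every position. Then
\[ \Pr(\Phi_n(u^n)=\Phi_n(v^n))=2^{-\Delta_n(A)}. \]
This is immediate for components of the first kind. For the second kind, let $\Gamma'$ be generated by the differences $u_t-v_t$. The vector $(\sum_tG_{ti}(u_t-v_t))_i$ is uniform on $(\Gamma')^k$, whose annihilator is $A^k$. It therefore induces a uniform character of $L/(L\cap A^k)$.

Put $J_n=H(\Phi_n(U^n)|Y^n,\Phi_n)$. The first fact gives $J_n\le nH(U_A|Y)+\Delta_n(A)$ for every $A$. Write $\pi$ for conditional probability mass functions. Sorting the sequences $v^n$ by their subgroup of agreement with $U^n$, the second fact and Jensen's inequality over $\Phi_n$ give
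\[ J_n\ge\Ex\Big[-\log\sum\nolimits_A\pi(U_A^n|Y^n)\,2^{-\Delta_n(A)}\Big]. \]
The number of subgroups is fixed, and $-\frac1n\log\pi(U_A^n|Y^n)$ converges in mean to $H(U_A|Y)$. Hence
\[ J_n/n\to p(\dual)+\min\nolimits_B\varphi(B). \]

Apply this limit both to $Y$ and to $(Y,U_A)$. By the chain rule, the limit in the lemma is
\[ \min\nolimits_B\big[H(U_{A+B}|Y)-p(B)\big]-\min\nolimits_B\varphi(B). \]
Since $p$ is non-decreasing, the first minimum may be restricted to $B\supseteq A$. \qed

\section{Achievability in Theorem \ref{thm:parity}}\label{app:parity}
We may assume $\tau=\sum_i\tau_i\le1$. Otherwise, rescale the $\tau_i$ to sum to one. This preserves the first inequality of \eqref{lp}, which then implies the second because $R_j\le d_j$.

Write $R_j=R_j'+R_j''$, where $R_j'=\zeta_j\sum_{i\ne j}\alpha_i$ with $\zeta_j\in[0,1]$, and $0\le R_j''\le c_j(\tau-\tau_j)$. Let $\mathcal Z(T)$ be the group of zero-sum vectors in $\Gamma_0^K$ supported on $T$. The variable $U$ consists of independent uniform blocks, each with a rate $\beta_b\in[0,1]$:
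\begin{enumerate}
\item[(a)] for each $S\in\sE$ with $|S|\ge2$, a block in $\mathcal Z(S)$, of rate $R_S$;
\item[(b)] for each $i$ and each non-empty $T\not\ni i$, a block in $\mathcal Z(T\cup\{i\})$, of rate $\alpha_i\prod_{j\in T}\zeta_j\prod_{j\notin T\cup\{i\}}(1-\zeta_j)$;
\item[(c)] for each $j$, a block $u_j\in\Gamma_0$, of rate $R_j''$.
\end{enumerate}
The rates in (b) with $j\in T$ sum to $R_j'$, and those with $i=j$ sum to at most $\alpha_j$.

Let $Z$ be the sum of the blocks in (a) and (b). Let $Q$, independent of $U$, equal $i$ with probability $\tau_i$ and $0$ with probability $1-\tau$. If $Q=0$, send $X=Z$. If $Q=i$, send $X_j=Z_j+u_j$ for $j\ne i$, and let the parity check determine $X_i$.

Let $V_b$ be the character group of block $b$. The profile $p$ has the term $(|S|-1-\beta_b)\one[V_b\subseteq A]$ for each block in (a), and the term $(1-\beta_b)\log|A\cap V_b|$ for every other block. The group $A_j$ is generated by the characters of the blocks in (a) with $j\in S$, of the $j$th coordinates of the blocks in (b), and of $u_j$. By the reduction rule, we need only consider subgroups that are direct sums of their intersections with the $V_b$. On these, $\psi$ is a sum of non-negative contributions from the blocks.

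Consider \eqref{cover}. If $A_S\subseteq A$ and $|S|\ge2$, block $S$ contributes $R_S$. If $A_j\subseteq A$, block $u_j$ contributes $R_j''$. The coordinates of block $(i,T)$ indexed by $T$ are independent, so that block contributes at least $\beta_b\,|\{j\in T:A_j\subseteq A\}|$. Adding these contributions proves \eqref{cover}.

For \eqref{pack}, fix $B\subseteq A_j$. Let $B'$ be the group of characters of $\Gamma_0$ that belong to $B$ when applied to the $j$th coordinate of each block in (a) and (b). Let $B''\subseteq B'$ consist of those that also belong to $B$ when applied to $u_j$. Put $x=1-\log|B'|$ and $y=1-\log|B''|$, so that $0\le x\le y\le1$. Then $H(Z_j|U_B)=x$ and $H(Z_j+u_j|U_B)=y$. Hence
\[ I(U_{A_j};Y_j|U_B,Q)\ge c_j\big[(1-\tau)x+(\tau-\tau_j)y\big]. \]

In $\psi(A_j)-\psi(B)$, block $u_j$ contributes at most $R_j''y$. A block in (b) involving $j$ contributes at most $\beta_bx$. A block in (a) involving $j$ contributes zero if $V_b\subseteq B$, and otherwise at most $\beta_b-(1-x)\le\beta_bx$. Therefore
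\[ \psi(A_j)-\psi(B)\le(d_j+\alpha_j)x+R_j''(y-x)\le c_j(1-\tau_j)x+c_j(\tau-\tau_j)(y-x). \]
The last expression equals the lower bound on the mutual information above. \qed

\section{Proof of Proposition \ref{prop:three}}\label{app:three}
Let a layered scheme support $R$. Conditions \eqref{sbcover} and \eqref{sbpack} give
\[ R_1+R_{13}\le\Psi(\sW_1)\le1-H(X_1|U_{\sW_1}),\qquad R_2\le\Psi(\sW_2)\le c-cH(X_2|U_{\sW_2}). \]
So both terms of $\epsilon=(1-R_1-R_{13})+(1-R_2/c)$ are non-negative. Write $\lesssim$ and $\approx$ for relations that hold up to a multiple of $\epsilon$ depending only on $c$. Then $\Psi(\sW_1)\approx1$, $\Psi(\sW_2)\approx c$, and $H(X_j|U_{\sW_j})\approx0$ for $j=1,2$.

Put $\sW=\sW_1\cup\sW_2$ and $\sW_0=\sW_1\cap\sW_2$. Every up-set containing $\sW$ has $\Psi\ge R_1+R_2+R_{13}\approx1+c$. By \eqref{modular},
\begin{equation}\label{indep}
\Psi(\sW)\approx1+c,\qquad\Psi(\sW_0)\approx0,\qquad I(U_{\sW_1};U_{\sW_2}|U_{\sW_0})\approx0.
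\end{equation}
For $j=1,2$, let $\sD_j=\sW_0\cup(\sW_j\cap\sW_3)$, and let $\sD=\sD_1\cup\sD_2$. Since $\sD_1\cap\sD_2=\sW_0$, \eqref{modular} and \eqref{indep} give $\Psi(\sD)\approx\Psi(\sD_1)+\Psi(\sD_2)$.

The function $\varphi(\sG)=\Psi(\sG)-I(U_{\sG};Y_3)=H(U_{\sG}|Y_3)-\sum_{a\in\sG}F_a$ is submodular. By \eqref{sbpack}, $\varphi(\sW_3)\le\varphi(\sW_0\cap\sW_3)$, and so $\varphi(\sW_0\cup\sW_3)\le\varphi(\sW_0)\lesssim0$. Also,
\[ \varphi(\sW)-\varphi(\sW\cup\sW_3)\le\Psi(\sW)-\Psi(\sW\cup\sW_3)+H(Y_3|U_{\sW})\lesssim0. \]
As $\sD=\sW\cap(\sW_0\cup\sW_3)$, submodularity gives $\varphi(\sD)\lesssim0$. Hence
\[ \Psi(\sD_1)+\Psi(\sD_2)\lesssim1-H(Y_3|U_{\sD}). \]

Put $a_j=1-H(X_j|U_{\sD_j})\ge0$. Using $H(X_j|U_{\sW_j})\approx0$ and \eqref{indep},
\[ H(Y_3|U_{\sD})\ge H(X_1+X_2|U_{\sD_1},U_{\sW_2})\approx H(X_1|U_{\sD_1},U_{\sW_2})\approx1-a_1. \]
The same holds with 1 and 2 exchanged. On the other hand, \eqref{sbpack} gives $\Psi(\sD_1)\gtrsim a_1$ and $\Psi(\sD_2)\gtrsim ca_2$. Thus
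\[ a_1+ca_2\lesssim\Psi(\sD_1)+\Psi(\sD_2)\lesssim\min(a_1,a_2). \]
This forces $a_2\approx0$, and then $R_{13}\le\Psi(\sD_1)\lesssim0$. The resulting linear inequality passes to the closure. \qed

\section{Upper Bound on Layered Schemes in Theorem \ref{thm:lower}}\label{app:sb}
Implied constants in this appendix depend only on $m$. Define
\[ g(y)=\Ex\min(\nu,y)=\sum\nolimits_{\ell=1}^N\min(1,2^{-\ell}y). \]
This function is concave and non-decreasing, with $g(0)=0$, $g\le N$ and $g(2y)\le g(y)+1$. In particular it is subadditive, and $g(y)\le2+\log_2(1+y)$.

\emph{Output entropies.} Let $(V,Z)$ be independent of $\bH$, with $Z\in\Fq^D$. Write $\pi$ for conditional probability mass functions and $\imath(Z|V)=-\log\pi(Z|V)$. Then
\begin{equation}\label{outent}
\big|H(\bH Z|\bH,V)-\Ex g(\imath(Z|V))\big|\le1.
\end{equation}
For the lower estimate, distinct vectors collide with probability $q^{-\nu}$ given $\nu$. By Jensen's inequality, the entropy is at least $\Ex[-\log(\pi(Z|V)+q^{-\nu})]$. For the upper estimate, bound the entropy by the cross-entropy with the equal mixture of the true conditional law and the uniform law. That mixture gives $\bH Z$ probability at least $\frac12\max(\pi(Z|V),q^{-\nu})$.

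Now consider $r$ letters, with the inputs and $V$ independent of the matrices. Given the matrices, the $t$th output consists of $\nu_t$ field symbols. Therefore
\[ I(Y_{j,t};Y_j^{t-1}|V)\le\Ex\min(\nu_t,\nu_1+\dots+\nu_{t-1})\le g(rN). \]
Fix a layered scheme for $W_{m,N}^r$ that supports $R$, and put $\lambda_{j,t}(\sG)=g(\imath(Z_{j,t}|U_{\sG}))$. The last two displays show that, for $\sG\subseteq\sW_j$,
\begin{equation}\label{letters}
I(U_{\sW_j};Y_j^r|U_{\sG})\le\sum\nolimits_{t=1}^r\Ex\big[\lambda_{j,t}(\sG)-\lambda_{j,t}(\sW_j)\big]+O(r\log(rN)).
\end{equation}

\emph{Three comparisons.} Fix $t$ and omit it from the notation. Write $\lambda\preceq\lambda'$ if $\Ex(\lambda-\lambda')^+=O(\log(rN))$. This relation survives any number of compositions, maxima and minima that is bounded in terms of $m$. We claim the following.
\begin{enumerate}
\item[(i)] If $\sG\subseteq\sG'$, then $\lambda_j(\sG')\preceq\lambda_j(\sG)$.
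\item[(ii)] If $T$ is a set of $m$ receivers, then $\lambda_j(\bigcup_{i\in T}\sW_i)\preceq\max_{i\in T}\lambda_i(\sW_i)$.
\item[(iii)] If $\sG$ and $\sG'$ lie in the lattice generated by the $\sW_i$, then $\lambda_j(\sG\cap\sG')\preceq\max(\lambda_j(\sG),\lambda_j(\sG'))$.
\end{enumerate}
The properties of $g$ give $g(y_1+\dots+y_m+\xi)\le\max_ig(y_i)+O(1)+g(\xi)$ and $\Ex g(\xi)\le g(\Ex\xi)$. In each case it thus suffices to bound the value of $\imath$ on the left by the sum of the values on the right, plus some $\xi\ge0$ with $\Ex\xi=O(rN)$.

A non-negative variable of mean at most one has a logarithm whose positive part has mean at most one. So for any conditional law $\pi'$,
\[ \imath(Z|V)\le-\log\pi'(Z|V)+\xi,\qquad\xi\ge0,\quad\Ex\xi\le1. \]
For (i), let $\pi'$ be the law of $Z_j$ given $U_{\sG}$. For (ii), define $\pi'$ by guessing $s$ uniformly, drawing each $Z_i$, $i\in T$, independently from its law given $U_{\sW_i}$, and interpolating to obtain $Z_j$. The true $Z_j$ then has probability at least $|\mathcal S|^{-1}\prod_{i\in T}\pi(Z_i|U_{\sW_i})$.

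For (iii), write $V=U_{\sG}$, $V'=U_{\sG'}$ and $V_0=U_{\sG\cap\sG'}$. With $\imath(\cdot\,;\cdot|\cdot)$ denoting conditional information density, Bayes' rule gives
\[ \imath(Z_j|V_0)=\imath(Z_j|V)+\imath(Z_j|V')-\imath(Z_j|V,V')+\imath(V;V'|V_0)-\imath(V;V'|Z_j,V_0). \]
The negative part of an information density has mean at most one. We may therefore take $\Ex\xi\le I(V;V'|V_0)+2$.

By \eqref{sbpack}, $\Psi(\sW_i)\le rN$. By \eqref{modular} and $\Psi\ge0$, the value of $\Psi$ on a union or an intersection is at most the sum of its values on the two sets. Hence $\Psi\le K2^KrN$ on the generated lattice. Applying \eqref{modular} once more gives $I(V;V'|V_0)=O(rN)$, which proves (iii).

\emph{The sum rate.} Put $a_j=\lambda_j(\sW_j)$. Let $a_{(1)}\le\dots\le a_{(K)}$ be their order statistics, with $a_{(i)}=N$ for $i>K$.

Let $J$ be a set of $k+m$ receivers. A layer that lies in $\bigcup_{i\in T}\sW_i$ for every $m$-subset $T$ of $J$ is missed by at most $m-1$ members of $J$. It therefore lies in $\sG_{k+1}$. By (i)--(iii),
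\[ \lambda_j(\sW_j\cap\sG_{k+1})\preceq\max\big(a_j,\max\nolimits_{i\in J}a_i\big). \]
Taking the minimum over $J$ gives $\lambda_j(\sW_j\cap\sG_{k+1})\preceq\max(a_j,a_{(k+m)})$. This also holds, trivially, when $k+m>K$.

With $n(y)=|\{j:a_j\le y\}|$, we have
\[ \sum\nolimits_j(a_{(k+m)}-a_j)^+=\int_0^Nn(y)\,\one[n(y)<k+m]\,dy. \]
Moreover, for every integer $n\ge0$,
\[ \sum_{k=m}^\infty\frac{n\,\one[n<k+m]}{k(k+1)}=\frac{n}{\max(m,\,n-m+1)}\le\frac{2m-1}{m}. \]
Use these estimates for each letter in \eqref{letters}, and apply Lemma \ref{lem:count}. The result is $\sum_SR_S\le r\frac{2m-1}{m}N+O(r\log(rN))$, which is \eqref{sbupper}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $R$ satisfy \eqref{cover} and \eqref{pack}, with $\Sigma=\sum_SR_S>0$. For $T\subseteq\mL K$, put
\[ f(T)=\min\{\psi(A):A\supseteq A_j\text{ for all }j\in T\}. \]
This function is non-decreasing, with $f(\emptyset)=0$ and $f(T)\ge\sum_{S:\,S\cap T\ne\emptyset}R_S$.

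\emph{Private messages.} For each $T$, we claim that a layered scheme supports the private rates
\[ v^T_j=f(T)-f(T\setminus\{j\})\qquad(j\in T), \]
with all other rates zero. Let $C_j$ attain the minimum defining $f(T\setminus\{j\})$. Put $B=\sum_{j\in T}(A_j\cap C_j)$, which is contained in every $C_j$. Condition on $(Q,U_B)$, and give each $j\in T$ a single layer $U_{A_j}$, these layers being incomparable. Choose $F_j=H(U_{A_j}|U_B,Y_j,Q)$, so that \eqref{sbpack} holds.

By \eqref{pack2} and supermodularity,
\[ F_j\le p(A_j)-p(A_j\cap C_j)\le p(A_j+C_j)-p(C_j). \]
For $\sG\subseteq T$, the chain rule now gives
\[ \Psi(\sG)\ge\sum_{j\in\sG}\big[H(U_{A_j}|U_{C_j},Q)-F_j\big]\ge\sum_{j\in\sG}\big[\psi(A_j+C_j)-\psi(C_j)\big]\ge\sum_{j\in\sG}v_j^T. \]
This proves the claim.

Given $T_0$, let $\bar f_k$ be the average of $f$ over its $k$-subsets. The average of $\sum_jv_j^T$ over those subsets is $k(\bar f_k-\bar f_{k-1})$. Dividing by $k$ and summing gives
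\begin{equation}\label{harmonic}
f(T_0)\le h_K\max_{T\subseteq T_0}\sum\nolimits_jv^T_j.
\end{equation}
With $T_0=\{j:\{j\}\in\sE\}$, this proves the assertion for private messages.

\emph{Routing.} Suppose that a layered scheme supports rates $\rho_T$ for auxiliary messages indexed by sets $T$, which we call links. Copy each message $S$, of rate $R'_S$, onto links whose union contains $S$, so that the load $\ell_T$ of each link is at most $\rho_T$. We claim that $R'$ is then supported too.

Add constant layers $a_S$ with $F=-R'_S$, and constant layers $b_T$ with $F=\ell_T$. Place $b_T$ below all layers of $\sW_T$ and below each $a_S$ that it carries. For $j\in T$, add $b_T$ and those $a_S$ to $\sW_j$.

In any up-set, the original constraint \eqref{sbcover} pays for all the $b_T$ present. The $a_S$ present therefore give \eqref{sbcover} for $R'$. If an up-set inside the enlarged $\sW_j$ omits one of its layers $a_S$, it also omits a layer $b_T$ of $\sW_j$ that carries $S$. Thus the new layers do not increase the left side of \eqref{sbpack}.

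\emph{General messages.} Discard every message wanted by a receiver with $d_j<\Sigma/(2K)$. The retained messages have total rate at least $\Sigma/2$. Divide the other receivers, according to their original demands, into at most $\log_2(4K)$ classes. In each class, $d\le d_j<2d$ for some $d$.

Fix a class $J$ of size $k$, and put $s=\sqrt k/h_K$. The retained messages with $|S\cap J|>s$ have total rate at most $2dk/s$. Since $I(U;Y_j|Q)\ge\psi(A_j)\ge d$ for $j\in J$, a one-layer scheme supports a common link to $J$ of rate $d$. These messages therefore need at most $2k/s=2h_K\sqrt k$ units of time.

Copy the retained messages with $1\le|S\cap J|\le s$ onto the private links of their receivers in $J$. If there are any such messages, then $s\ge1$. Write the resulting loads as $sz_j$. Then $z_j\le2d$, and $\sum_{j\in T}z_j\le f(T)$ for all $T\subseteq J$.

For weights $w_j\ge0$ on $J$, with maximum $w_*>0$, let $M=\max_{T\subseteq J}\sum_jw_jv_j^T$. A singleton $T$ shows that $w_*d\le M$. By \eqref{harmonic}, $f(\{j:w_j>y\})\le h_KM/y$. Hence
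\[ \sum_jw_jz_j=\int_0^{w_*}\sum_{j:\,w_j>y}z_j\,dy\le2dw_*+\int_{w_*/K}^{w_*}\frac{h_KM}{y}\,dy\le(2+h_K\ln K)M\le2h_K^2M. \]
By the separating hyperplane theorem, $z/(2h_K^2)$ is dominated by a convex combination of the vectors $v^T$. The private links therefore need at most $2sh_K^2=2h_K\sqrt k$ units of time.

By the Cauchy--Schwarz inequality, the total time over all classes is at most
\[ \Theta=4h_K\sqrt{K\log_2(4K)}. \]
By convexity, a layered scheme supports all the link loads divided by $\Theta$. By the routing step, the retained rates divided by $\Theta$ are supported. Thus $\sigma(\Rsb)\ge\Sigma/(2\Theta)$. \qed

\begin{thebibliography}{99}
\bibitem{cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.
\bibitem{marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
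\bibitem{neg} C. Nair and A. El Gamal, ``The capacity region of a class of three-receiver broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{rg} S. Rini and A. Goldsmith, ``A unified graphical approach to random coding for multi-terminal networks,'' arXiv:1112.1497.
\bibitem{sv} M. Salman and M. K. Varanasi, ``The $K$-user DM broadcast channel with two groupcast messages: Achievable rate regions and the combination network as a case study,'' arXiv:1812.10525.
\bibitem{txw} R. Tang, S. Xie, and Y. Wu, ``On the achievable rate region of the $K$-receiver broadcast channels via exhaustive message splitting,'' arXiv:2010.00851.
\bibitem{rv} H. Romero and M. K. Varanasi, ``Rate splitting, superposition coding and binning for groupcasting over the broadcast channel: A general framework,'' arXiv:2011.04745.
\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
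\bibitem{pp} A. Padakandla and S. S. Pradhan, ``Achievable rate region for three user discrete broadcast channel based on coset codes,'' arXiv:1207.3146.
\bibitem{gp} F. Gouiaa and A. Padakandla, ``An achievable rate region for 3-user classical quantum broadcast channel via coset codes,'' arXiv:2503.08755.
\bibitem{ny} C. Nair and M. Yazdanpanah, ``Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{hll} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.
\bibitem{ss} F. Salek and G. Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853.
\bibitem{gt} L. Grokop and D. N. C. Tse, ``Fundamental constraints on multicast capacity regions,'' preprint, 2008.
\bibitem{tian} C. Tian, ``Latent capacity region: A case study on symmetric broadcast with common messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
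\bibitem{slc} A. Salimi, T. Liu, and S. Cui, ``Generalized cut-set bounds for broadcast networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{yag} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{kp} D. Krithivasan and S. S. Pradhan, ``Distributed source coding using abelian group codes: A new achievable rate-distortion region,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{lim} S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, ``Compute--forward for DMCs: Simultaneous decoding of multiple combinations,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{gwj} T. Gou, C. Wang, and S. A. Jafar, ``Aiming perfectly in the dark: Blind interference alignment through staggered antenna switching,'' \emph{IEEE Trans. Signal Process.}, vol. 59, 2011.
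\bibitem{gjw} T. Gou, S. A. Jafar, and C. Wang, ``On the degrees of freedom of finite state compound wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{ma} M. A. Maddah-Ali, ``On the degrees of freedom of the compound MISO broadcast channels with finite states,'' in \emph{Proc. IEEE ISIT}, 2010.
\bibitem{wsk} H. Weingarten, S. Shamai, and G. Kramer, ``On the compound MIMO broadcast channel,'' in \emph{Proc. Inf. Theory Appl. Workshop}, 2007.
\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\end{document}
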